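# Quantizing admissible parameters: the regret of linear bandits with a restricted optimization oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline solvers often accept only certain objectives, such as those with nonnegative weights. For bandit linear optimization with such a solver, the known general reductions have regret of order $T^{2/3}$. A solver that accepts every objective allows $\sqrt T$. We determine how the optimal regret depends on the set of accepted objectives. For every compact convex set, a single quantization modulus characterizes the trade-off between stochastic regret and the number of solver calls, up to factors polynomial in the dimension and $\log T$ and an additive $\sqrt T$ term. An envelope of the same modulus bounds adversarial regret. For $\ell_p$ balls and $\ell_p$ cones with $1<p\le2$, the optimal regret exponent with polynomially many calls is $2/(2+p)$, for exact and approximate solvers alike. Thus every exponent strictly between $1/2$ and $2/3$ occurs, and a solver restricted to the Lorentz cone suffices for $\sqrt T$ regret.

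## 1 Introduction

### 1.1 Background

Online learning over a large action set is usually reduced to repeated calls to an offline optimization oracle (Kalai and Vempala, 2005). If the oracle minimizes any linear objective exactly, then regret $\mathrm{poly}(d)\sqrt T$ is attainable under bandit feedback, up to logarithms. This holds for stochastic losses (Dani et al., 2008) and adversarial losses (Ito et al., 2019; Wei, 2026).

Many solvers are more limited. They may be approximate, and their guarantee may hold only on a cone of objectives. Kakade et al. (2009) introduced a model for this situation. They obtained $\sqrt T$ regret with full information, and $T^{2/3}$ regret with bandit feedback when an exploration basis is supplied. Garber (2017) and Hazan et al. (2018) reduced the number of oracle calls, but the bandit exponent remained $2/3$. Hazan et al. left open whether an oracle-efficient bandit algorithm can attain $\sqrt T$.

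The difficulty is that bandit algorithms evaluate objectives that could not be the true one, such as unbiased estimates or vertices of an enlarged confidence region. A restricted oracle may reject these. We ask which restrictions increase regret, and by how much.

### 1.2 Our contributions

We show that the answer depends on how well a small region of parameters can be quantized, with little bias, using few parameters that the oracle accepts.

(i) We define a modulus $\omega_N$ for this quantization problem and use it to characterize stochastic regret for every compact convex oracle domain (Theorems 1 and 2).

(ii) We bound adversarial regret by an envelope of $\omega_N$. This matches the lower bound under a growth condition (Theorem 3).

(iii) We evaluate the modulus for $\ell_p$ domains and for sign constraints, and obtain the optimal exponents (Theorems 4–6).

Efficiency throughout refers to the number of oracle calls.

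## 2 Problem setup

### 2.1 Protocol and notation

Let $B$ be the Euclidean unit ball in $\mathbb R^d$. Write $\|\cdot\|$ for the Euclidean norm and $\|a\|_S^2=a^\top Sa$. The letters $c,C$ denote positive absolute constants.

The learner knows nonempty compact convex sets $F\subseteq\Theta\subseteq B$. Losses have parameters in $F$, and the oracle accepts parameters in $\Theta$, which we call *admissible*. An action is identified with its loss, an affine function of the parameter. Let $\mathcal A$ be the set of affine functions $x$ with $\|\nabla x\|\le1$ and $|x(0)|\le3$, so that $|x|\le4$ on $B$.

An instance has an unknown action set $K\subseteq\mathcal A$ and an unknown comparator set $K^*\subseteq\mathcal A$. We impose three conditions.

**A1)** *Restricted oracle.* A call at $v\in\Theta$ returns $O_v\in K$ with $O_v(v)\le y(v)$ for all $y\in K^*$.

**A2)** *Exploration basis.* The learner is given $\beta$ and $b_1,\dots,b_d\in K$ with $\sum_i\nabla b_i\nabla b_i^\top\succeq\beta^{-2}I$. Taking traces shows that $\beta\ge1$.

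**A3)** *Bandit feedback.* Parameters $\theta_1,\dots,\theta_T\in F$ are fixed in advance. In round $t$ the learner plays an action $x_t$ from the basis or from the oracle's answers so far. It observes $Y_t\in[-8,8]$ with conditional mean $x_t(\theta_t)$.

Condition A1 is the improper oracle of Hazan et al. (2018). An exact oracle has $K^*=K$. An $\alpha$-approximation oracle has $K^*=\alpha K$, after rescaling the actions to lie in $\mathcal A$. Some condition like A2 is necessary for nontrivial regret (Kakade et al., 2009).

### 2.2 Learning goal

The learner aims to minimize
$$\mathrm{Reg}_T=\sup_{y\in K^*}E\sum_{t=1}^T\{x_t(\theta_t)-y(\theta_t)\}.$$
The problem is *stochastic* if all $\theta_t$ are equal, and *adversarial* in general.

**Example 1 (norm constraint).** Let $\Theta=F=\{\theta:\|\theta\|_p\le1\}$, with $1<p\le2$ and $d\ge2$.

**Example 2 (sign constraints).** Let $\Theta=\{\theta\in B:\theta_1,\dots,\theta_k\ge0\}$ and $F=\Theta\cap\frac12B$. Here the oracle rejects negative weights in $k$ of the $d$ coordinates.

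### 2.3 Our proposed approach: admissible quantization

For $m\in F$, a matrix $0\preceq S\preceq I$ and $r>0$, consider the region
$$\mathcal C(m,S,r)=F\cap(m+rS^{1/2}B).$$
Define the penalty
$$\psi_S(z)=\max_{\|a\|\le1}\{a\cdot z-\|a\|_S^2\}.$$
It is nonnegative and 1-Lipschitz, and it satisfies $\psi_S(S^{1/2}\xi)\le\|\xi\|^2/4$. Displacements along the uncertainty ellipsoid therefore have second-order cost, while displacements in the kernel of $S$ have first-order cost.

Given a finite codebook $V\subseteq\Theta$, the cost of representing $\theta$ is
$$c_{m,S}(\theta,V)=\min_\kappa\big\{\|E_\kappa v-\theta\|+E_\kappa\psi_S(v-m)\big\},\tag{1}$$
where $\kappa$ ranges over distributions on $V$. The *quantization modulus* is
$$\omega_N(r)=\sup_{m\in F,\ 0\preceq S\preceq I}\ \min_{V\subseteq\Theta,\,1\le|V|\le N}\ \max_{\theta\in\mathcal C(m,S,r)}c_{m,S}(\theta,V).$$
The minimum is attained by compactness. The modulus depends only on $F$ and $\Theta$.

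The following lemma shows that the oracle's answers on a codebook bound every comparator from below.

**Lemma 1.** *Let $\kappa$ attain (1). For every affine $y$ with $\|\nabla y\|\le1$,*
$$E_\kappa\big[O_v(m)-\|\nabla O_v\|_S^2\big]\le y(\theta)+c_{m,S}(\theta,V)+E_\kappa[O_v(v)-y(v)].$$
*The last term is nonpositive for $y\in K^*$.*

## 3 Limitations of existing strategies

### 3.1 A single plug-in estimate has first-order error

Explore-then-commit calls the oracle at one admissible estimate $m$. This corresponds to $V=\{m\}$, which gives
$$\omega_N(r)\le\min\{r,2\}.\tag{2}$$
Ignoring dimension factors, estimation to accuracy $r$ costs $r^{-2}$ rounds, and the remaining rounds cost $Tr$. Balancing the two gives $T^{2/3}$ regardless of the shape of $\Theta$.

### 3.2 Enclosing polytopes need inadmissible parameters

Dani et al. (2008) enclose the confidence ellipsoid in a cross-polytope and optimize at its $2d$ vertices. If these vertices are admissible, the resulting codebook has no bias and costs at most $dr^2/4$, which leads to $\sqrt T$ regret. Near the boundary of $\Theta$, however, the vertices may lie at distance of order $r$ outside $\Theta$. Projecting them back can restore the first-order error.

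## 4 Proposed algorithms

For stochastic losses, we project a ridge estimate onto $F$, quantize its confidence region, and choose among the returned actions using a quadratic bonus. Write
$$g_t=\nabla x_t,\qquad \Lambda_t=I+\sum_{s<t}g_sg_s^\top,\qquad \hat\theta_t=\Lambda_t^{-1}\sum_{s<t}g_s\{Y_s-x_s(0)\},$$
and set $\gamma=1+8\sqrt{d\log(1+T)+2\log T}$.

> **Algorithm 1 (stochastic losses).** Input: $N$ and $r\in(0,1]$. Stop after $T$ rounds.
>
> 1. Play each $b_i$ for $\lceil\beta^2\gamma^2/r^2\rceil$ rounds.
> 2. At the current round $t$, set $\Lambda=\Lambda_t$ and $S=(\gamma/r)^2\Lambda^{-1}$. Let $m$ be the projection of $\hat\theta_t$ onto $F$ in the norm $\|\cdot\|_\Lambda$.
> 3. Call the oracle on a codebook $V$ of size at most $N$ whose cost on $\mathcal C(m,S,r)$ is at most $\omega_N(r)$.
> 4. Play the returned action that minimizes $O_v(m)-\|\nabla O_v\|_S^2$ until $\det\Lambda_t>2\det\Lambda$. Return to step 2.

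For adversarial losses, we maintain a distribution $q$ over potential comparators. By a volume argument, there is a finite set $\mathcal Y$ of affine functions with the following properties:

- $\log|\mathcal Y|\le Cd\log(2T)$;
- each $y\in\mathcal Y$ has $\|\nabla y\|\le1$ and $|y|\le5$ on $B$;
- each $y^*\in\mathcal A$ has some $y\in\mathcal Y$ with $y^*\le y\le y^*+1/T$ on $B$.

We round each observation $Y$ to a bit $Z$ with $P(Z=1\mid Y)=1/2+Y/16$. Under action $x$ and parameter $\theta$, the bit then has mean $1/2+x(\theta)/16$.

A *rule* consists of a set $V$ of queried parameters, a distribution $\pi$ on known actions, and updated distributions $q'(\cdot\mid x,Z)$ on $\mathcal Y$. The rule *refutes* $y$ if $y(v)<O_v(v)$ for some $v\in V$. Its score is
$$\Phi(\theta,y)=E_{x\sim\pi}\Big[x(\theta)-y(\theta)-\lambda E_{Z\mid x,\theta}\log\frac{q'(y\mid x,Z)}{q(y)}\Big]-9\cdot1\{y\text{ is refuted}\},$$
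where $\lambda=1152\,d\beta^2/r^2$. Lemma 2 in Appendix C constructs a rule with small average score under any prior on $(\theta,y)$. Multiplicative weights then gives a mixture of rules with uniformly small score.

> **Algorithm 2 (adversarial losses).** Input: $N$ and $r\in[T^{-1/2},1]$. Let $q_1$ be uniform on $\mathcal Y$. The net $F_0\subseteq F$ and the integer $J$ are specified in Appendix C. In round $t$:
>
> 1. Set $q=q_t$ and run $J$ steps of multiplicative weights on $F_0\times\mathcal Y$. At step $j$, apply Lemma 2 to the current distribution, and use the resulting score $\Phi_j$ as the gain.
> 2. Draw $j$ uniformly from $\{1,\dots,J\}$ and play $x_t\sim\pi_j$.
> 3. Set $q_{t+1}=q_j'(\cdot\mid x_t,Z_t)$.

## 5 Theoretical guarantees

### 5.1 Characterization of stochastic regret

Define
$$\rho_N(T)=\inf_{r>0}\big\{r^{-2}+T(\omega_N(r)+r^2)\big\},$$
and note that $\rho_N(T)\ge2\sqrt T$.

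**Theorem 1 (stochastic upper bound).** *Under A1–A3, for every $N$ there is a learner that makes at most $CNd\log(2T)$ oracle calls in total and satisfies, on every stochastic instance,*
$$\mathrm{Reg}_T\le C\beta^2d^2\log^2(2T)\,\rho_N(T).$$

**Theorem 2 (lower bound).** *Let $Q\ge1$ and $N\ge CdQ\log(2Q)$, and suppose that $r^2\le\varepsilon<\omega_N(r)$. For every randomized learner making at most $Q$ oracle calls, there is a stochastic instance with an exact oracle and $\beta=1$ on which*
$$\mathrm{Reg}_T\ge\tfrac14\min\{r^{-2},T\varepsilon\}.$$
*In particular, if $\rho_N(T)\ge4\sqrt T$, then some such instance has $\mathrm{Reg}_T\ge\rho_N(T)/16$.*

For every $F$ and $\Theta$, these theorems agree above the $\sqrt T$ level, up to factors polynomial in $d$, $\beta$ and logarithms. The agreement holds for both the regret and the number of calls. They also show that, at this resolution, an approximate oracle is no harder to use than an exact oracle with the same domain.

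### 5.2 Adversarial regret

Define the envelope $\bar\omega_N(r)=\sup_{s\ge1}\omega_N(sr)/s^2$.

**Theorem 3 (adversarial upper bound).** *Under A1–A3, Algorithm 2 makes $N\,\mathrm{poly}(d,\beta,T)$ oracle calls and satisfies*
$$\mathrm{Reg}_T\le C\beta^2d^2\log(2T)\,r^{-2}+CdT\,\bar\omega_N(r).$$

Suppose that $\omega_N(sr)\le As^2\{\omega_N(r)+r^2\}$ for all $r>0$ and $s\ge1$, with $A$ polynomial in $d$. Then the adversarial regret is also at most $\mathrm{poly}(d,\beta,\log T)\rho_N(T)$. Without this growth condition, we do not claim that Theorem 3 is tight.

### 5.3 Discussion and related literature

The closest results are the $T^{2/3}$ upper bounds of Kakade et al. (2009), Garber (2017) and Hazan et al. (2018). By (2), our bounds recover that exponent on every domain. They improve it on domains with a smaller modulus.

Kakade et al. hide an action from the oracle to show that an exploration basis is needed. Our lower bound also hides an action, but it supplies the basis and applies to every domain. It balances exploration against costly information, as in partial monitoring (Cesa-Bianchi et al., 2006). Intermediate regret exponents are known for infinite partial monitoring games (Lattimore, 2022). In our setting they arise from limited oracle access, since the underlying problem is an ordinary linear bandit.

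Representing points as means of random codewords is the idea behind dual quantization (Pagès and Wilbertz, 2012). Algorithm 1 uses the confidence sets and rare switching of Abbasi-Yadkori et al. (2011). Algorithm 2 builds on the information-ratio argument of Russo and Van Roy (2016) and its minimax versions (Lattimore and György, 2021; Foster et al., 2022; Xu and Zeevi, 2023). It solves each round's game by the method of Freund and Schapire (1999). Our addition is to quantize the posterior within $\Theta$, so that each best response needs few oracle calls.

## 6 Examples: how the domain determines the exponent

**Theorem 4 (norm constraint).** *In Example 1, $\omega_{2d^2}(r)\le5dr^p$ for all $r>0$. Conversely, there is $a_p>0$ such that $\omega_N(r)\ge r^p/(4\sqrt d)$ whenever $r\le d^{-1/2}$ and $N<e^{a_p(d-1)}$. Consequently:*

*(a) Regret $\mathrm{poly}(d,\beta,\log T)\,T^{2/(2+p)}$ is attainable with $O(d^3\log(2T))$ calls for stochastic losses, and with $\mathrm{poly}(d,\beta,T)$ calls for adversarial losses.*

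*(b) If $p<2$, there are $c_p,C_p>0$ with the following property. For $d\ge C_p$ and $T\ge d^{C_p}$, every learner making at most $e^{c_pd}$ calls has regret at least $T^{2/(2+p)}/(20\sqrt d)$ on some stochastic instance.*

Taking $d$ to be a large multiple of $\log T$ shows that no polynomial budget of calls improves the exponent in (b). For $p=2$, the exponent $1/2$ is already optimal for two-armed bandits.

**Theorem 5 (sign constraints).** *In Example 2, $\omega_N(r)\le4d^2r^2$ for $N=4^{k+1}d$. Conversely, $\omega_N(r)\ge r/2$ whenever $r\le1/4$ and $N<e^{\lfloor k/2\rfloor/8}$.*

Hence $k=O(\log(dT))$ sign constraints permit $\sqrt T$ regret with polynomially many calls, up to $\mathrm{poly}(d,\beta,\log T)$ factors. If $k/\log(dT)\to\infty$, then Theorem 2 with $r=T^{-1/3}$ and $\varepsilon=r/4$ forces regret $T^{2/3}/16$.

The $\ell_p$ exponents also hold in the conic model with noiseless feedback used by Kakade et al. and Hazan et al., for loss vectors bounded away from the apex. Let $W_p=\{(s,z)\in\mathbb R^{1+d}:\|z\|_p\le s\}$, so that $W_2$ is the Lorentz cone.

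**Theorem 6 (conic model).** *Fix $\alpha\ge1$ and $1<p\le2$. Let actions be vectors of bounded norm, with an exploration basis having $\beta\le\mathrm{poly}(d)$ and an $\alpha$-approximation oracle on $W_p$. Let the losses $f_t\in W_p$ have first coordinate in $[1/8,1/4]$, and let the learner observe $f_t\cdot x_t$ exactly.*

*Then $\alpha$-regret $\mathrm{poly}(d,\alpha,\log T)\,T^{2/(2+p)}$ is attainable with polynomially many calls. For $p<2$, under the conditions of Theorem 4(b), every learner has $\alpha$-regret at least $cT^{2/(2+p)}/(\sqrt d\log(2T))$ on some instance.*

## 7 Conclusion

The regret cost of a restricted oracle is governed by how well local uncertainty can be represented with admissible parameters. The characterization is complete for stochastic losses, up to the stated factors, and it gives the adversarial exponents in our examples.

Three questions remain. We have not characterized adversarial regret when the growth condition fails. Algorithm 2 uses exponential computation and polynomially many calls per round, so it does not achieve the polylogarithmic per-round call count sought by Hazan et al. (2018). Finally, the dimension factors in our upper and lower bounds do not match.

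## Appendix A. Preliminaries for proofs

We use three published results.

**Ridge confidence sets** (Abbasi-Yadkori et al., 2011, Theorem 2). In the stochastic problem the noise is conditionally 8-sub-Gaussian and $\|\theta\|\le1$. Hence, with probability at least $1-1/T$, we have $\|\hat\theta_t-\theta\|_{\Lambda_t}\le\gamma$ for all $t\le T$.

**Nets** (Haussler and Welzl, 1987). Given a finitely supported probability measure and a set system of VC dimension $D$, some set of at most $C(D/\delta)\log(2/\delta)$ support points meets every member of measure at least $\delta$.

**Multiplicative weights** (Freund and Schapire, 1999). With $n$ experts, $J$ steps and gains in $[-M,M]$, the average regret is at most $CM\{\sqrt{\log n/J}+\log n/J\}$.

Applying the minimax theorem to (1) also gives the dual formula
$$c_{m,S}(\theta,V)=\max_{\|u\|\le1}\min_{v\in V}\{u\cdot(v-\theta)+\psi_S(v-m)\}.\tag{3}$$

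*Proof of Lemma 1.* Taking $a=-\nabla O_v$ in the definition of $\psi_S$ gives
$$O_v(m)-\|\nabla O_v\|_S^2\le O_v(v)+\psi_S(v-m).$$
Since $y$ is affine and 1-Lipschitz, $E_\kappa y(v)\le y(\theta)+\|E_\kappa v-\theta\|$. Average the first inequality over $\kappa$ and combine the two. ∎

## Appendix B. Proofs for stochastic losses

### B.1 Proof of Theorem 1

Choose $r$ attaining $\rho_N(T)$ within a factor of two. If $r>1$, the trivial bound $8T$ suffices. Otherwise run Algorithm 1.

Step 1 costs at most $8d\lceil\beta^2\gamma^2/r^2\rceil$. It ensures $\Lambda\succeq(\gamma/r)^2I$, so $S\preceq I$ in every epoch. Since $\det\Lambda_t\le(1+T)^d$, there are at most $1+d\log_2(1+T)$ epochs. This bounds the number of calls.

Failure of the confidence event contributes at most 8 to the expected regret, so we work on that event. Projection onto the convex set $F$ does not increase the distance to $\theta$. Hence $\|m-\theta\|_\Lambda\le\gamma$, which means $\theta\in\mathcal C(m,S,r)$.

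A minimum is at most an average. Lemma 1 therefore gives, for every $y\in K^*$,
$$x_t(m)-\|g_t\|_S^2\le y(\theta)+\omega_N(r).$$
Also $x_t(\theta)-x_t(m)\le r\|g_t\|_S\le r^2/4+\|g_t\|_S^2$. Thus
$$x_t(\theta)-y(\theta)\le\omega_N(r)+r^2/4+2(\gamma/r)^2\|g_t\|_{\Lambda^{-1}}^2.$$

Within an epoch, $\Lambda_t\succeq\Lambda$ and $\det\Lambda_t\le2\det\Lambda$, so $\Lambda_t\preceq2\Lambda$. Using $u\le2\log(1+u)$ on $[0,1]$,
$$\sum_t\|g_t\|_{\Lambda^{-1}}^2\le2\sum_t\|g_t\|_{\Lambda_t^{-1}}^2\le4\log\det\Lambda_{T+1}\le4d\log(1+T).$$
Summing over rounds and using $\gamma^2\le Cd\log(2T)$ proves the theorem. ∎

### B.2 Proof of Theorem 2

**Finding sets that queries rarely hit.** Since $\omega_N(r)>\varepsilon$, we can fix $m,S$ such that every codebook of size at most $N$ has cost above $\varepsilon$ somewhere on $\mathcal C=\mathcal C(m,S,r)$. For $\theta\in\mathcal C$ and $\|u\|\le1$, define the closed set
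$$E_{\theta,u}=\{v\in\Theta:u\cdot(v-\theta)+\psi_S(v-m)\le\varepsilon\}.$$
By (3), every $N$-tuple in $\Theta$ misses one of these sets. Missing a given set is an open condition, and $\Theta^N$ is compact. So there is a finite subfamily that no $N$ points can pierce.

These sets are preimages of halfspaces under the map $v\mapsto(v,\psi_S(v-m))$. Their VC dimension is therefore at most $d+2$.

Set $\delta=1/(4Q)$. No finitely supported distribution on $\Theta$ gives every member of the subfamily mass at least $\delta$, because a $\delta$-net would then pierce the subfamily with at most $N$ points. There are finitely many membership patterns, so the minimax theorem applies. It gives a distribution $\nu$ on the subfamily with
$$\nu\{(\theta,u):v\in E_{\theta,u}\}\le\delta\qquad\text{for all }v\in\Theta.\tag{4}$$

**Constructing the instances.** Let $K_0=\{x_a:\|a\|\le1\}$, where
$$x_a(v)=\|a\|_S^2-a\cdot(v-m).$$
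Then $\min_ax_a(v)=-\psi_S(v-m)$. Fix an exact oracle $O^0$ for $K_0$. The actions $x_{e_1},\dots,x_{e_d}$ form a basis with $\beta=1$.

Instance $(\theta,u)$ has parameter $\theta$ and $K=K^*=K_0\cup\{y\}$, where
$$y(v)=u\cdot(v-\theta)-\varepsilon.$$
All these functions lie in $\mathcal A$, since $\varepsilon<2$ by (2). The oracle returns $y$ on $E_{\theta,u}$ and agrees with $O^0$ elsewhere, so it is exact. Observations take the values $\pm8$.

Because $|a\cdot(\theta-m)|\le r\|a\|_S$ and $\varepsilon\ge r^2$,
$$x_a(\theta)-y(\theta)\ge\|a\|_S^2-r\|a\|_S+\varepsilon\ge\tfrac12(\|a\|_S^2+\varepsilon).\tag{5}$$
In particular, every round has nonnegative regret against $y$.

**Changing measure.** Run the learner with oracle $O^0$, so that it plays actions $x_{a_t}$. Let $\tau$ be the first round at which $\sum_{s\le t}\|a_s\|_S^2\ge r^{-2}$, or $T$ if there is none. Consider the transcript up to the choice of the action in round $\tau$, excluding $Y_\tau$. Write $P_\theta$ and $P_m$ for its laws under the two parameters.

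The probability of observing $+8$ is $1/2+x_a(\cdot)/16\in[1/4,3/4]$. One observation therefore contributes at most $\{a\cdot(\theta-m)\}^2/48$ to the Kullback–Leibler divergence. By the chain rule,
$$\mathrm{KL}(P_\theta\|P_m)\le\frac{r^2}{48}E_\theta\sum_{t<\tau}\|a_t\|_S^2\le\frac1{48}.$$
Pinsker's inequality bounds the total variation distance by $1/8$.

Let $H_{\theta,u}$ be the event that a query in the transcript lies in $E_{\theta,u}$. By (4), the $\nu$-average of $P_m(H_{\theta,u})$ is at most $Q\delta=1/4$. Hence some $(\theta,u)$ has $P_\theta(H_{\theta,u})\le3/8$.

Off this event, the run coincides with the run on instance $(\theta,u)$ through the choice in round $\tau$. By (5), those rounds have regret at least $\frac12\min\{r^{-2},T\varepsilon\}$. This proves the first claim.

For the second claim, write $\rho=\rho_N(T)\ge4\sqrt T$ and take $r^{-2}=\rho/4$. Then $Tr^2\le\rho/4$, so the definition of $\rho$ forces $T\omega_N(r)\ge\rho/2$. Apply the first claim with $\varepsilon=\rho/(4T)$. ∎

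## Appendix C. Proof for adversarial losses

**Lemma 2.** *Let $q$ have full support on $\mathcal Y$, and let $\nu$ be a finitely supported distribution on $F\times\mathcal Y$. With at most $CN\log(2T)$ oracle calls, one can construct a rule satisfying $q'\ge q/(2T)$ and*
$$E_\nu\Phi\le\eta:=(1+4d)\bar\omega_N(r)+2d/T^2+\lambda/T.$$

*Proof.* Under $\nu$, let $\theta_y=E[\theta\mid y]$, $m=E\theta$ and $\Gamma=\mathrm{Cov}(\theta_y)$. Both $\theta_y$ and $m$ lie in $F$. Define the update from the posterior:
$$q'(y\mid x,Z)=\Big(1-\frac1{2T}\Big)\nu(y\mid x,Z)+\frac{q(y)}{2T}.$$
Write $\nu_{\mathcal Y}$ for the marginal of $y$ and $I_x(y;Z)$ for the mutual information under a fixed action $x$. Then
$$E\log\frac{q'(y\mid x,Z)}{q(y)}\ge I_x(y;Z)+\mathrm{KL}(\nu_{\mathcal Y}\|q)-\frac1T\ge\frac{\|\nabla x\|_\Gamma^2}{128}-\frac1T.$$
The last step applies Pinsker's inequality, using $P(Z=1\mid y)-P(Z=1)=\nabla x\cdot(\theta_y-m)/16$. Therefore
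$$E_\nu\Phi\le E_\pi\Big[x(m)-\frac{9d\beta^2}{r^2}\|\nabla x\|_\Gamma^2\Big]-E\,y(\theta_y)-9\nu(y\text{ is refuted})+\frac\lambda T.\tag{6}$$

*Case 1: $\mathrm{tr}\,\Gamma\ge r^2$.* Let $\pi$ be uniform on the basis and make no calls. By A2, $E_\pi\|\nabla x\|_\Gamma^2\ge r^2/(d\beta^2)$. Since $x(m)-y(\theta_y)\le9$, the right side of (6) is at most $\lambda/T$.

*Case 2: $\mathrm{tr}\,\Gamma<r^2$.* Set $S=\Gamma/r^2\preceq I$ and $s_y=\|\theta_y-m\|_{\Gamma^+}$, where $\Gamma^+$ is the pseudoinverse. Then $Es_y^2\le d$ and $\theta_y\in m+s_yrS^{1/2}B$.

For $k=0,\dots,\lceil\log_2T\rceil$, choose an optimal codebook $V_k$ of size at most $N$ for $\mathcal C(m,S,2^kr)$. Query all these codebooks and the point $m$. Assign a codebook to each $y$ as follows.

- If $s_y\le T$, use $V_k$ for the least $k\ge0$ with $2^k\ge s_y$. The cost at $\theta_y$ is at most $4^k\bar\omega_N(r)\le(1+4s_y^2)\bar\omega_N(r)$.
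- If $s_y>T$, use $\{m\}$. The cost is at most 2, and this case has probability at most $d/T^2$.

Let $\pi$ be the law of $O_v$ when $y\sim\nu_{\mathcal Y}$ and $v$ is drawn from the minimizer in (1) for $\theta_y$ and its assigned codebook. For every queried $v$, we have $O_v(v)-y(v)\le9\cdot1\{y\text{ is refuted}\}$. Averaging Lemma 1 over $y$ gives
$$E_\pi\big[x(m)-r^{-2}\|\nabla x\|_\Gamma^2\big]\le E\,y(\theta_y)+(1+4d)\bar\omega_N(r)+2d/T^2+9\nu(y\text{ is refuted}).$$
Substituting this into (6) completes the proof. ∎

*Proof of Theorem 3.* Each update satisfies $q'\ge q/(2T)$, so $q_t(y)\ge(2T)^{-T}/|\mathcal Y|$. On $B\times\mathcal Y$, all scores are therefore bounded in absolute value by
$$M=18+\lambda\{T\log(2T)+\log|\mathcal Y|\}.$$
They are affine in $\theta$, and hence $M$-Lipschitz.

Let $F_0\subseteq F$ be a $1/(MT)$-net with $\log|F_0|\le d\log(3MT)$. Take $J=\lceil CM^2T^2\log(2|F_0||\mathcal Y|)\rceil$. This is polynomial in $d,\beta,T$, which bounds the number of calls. Lemma 2 and the multiplicative weights bound give
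$$\frac1J\sum_{j=1}^J\Phi_j(\theta,y)\le\eta+\frac2T\qquad\text{for all }\theta\in F,\ y\in\mathcal Y.$$

Fix $y^*\in K^*$ and choose $y\in\mathcal Y$ with $y^*\le y\le y^*+1/T$. By A1, this $y$ is never refuted. Consequently,
$$E[x_t(\theta_t)-y(\theta_t)]\le\eta+\frac2T+\lambda E\log\frac{q_{t+1}(y)}{q_t(y)}.$$
The logarithms telescope, so $\mathrm{Reg}_T\le T\eta+3+\lambda\log|\mathcal Y|$. This is the stated bound. ∎

## Appendix D. Proofs for the examples

### D.1 Proof of Theorem 4

**Upper bound on the modulus.** Let $G(\theta)=\|\theta\|_p^p$. The derivative of $|t|^p$ is $(p-1)$-Hölder with constant at most $2p$. Hence
$$0\le G(m+z)-G(m)-\nabla G(m)\cdot z\le2\|z\|_p^p\le2d^{1-p/2}\|z\|^p.\tag{7}$$
In particular, $H=\{m+z:G(m)+\nabla G(m)\cdot z\le1\}$ contains $\Theta$. Consider the polytope
$$P=\{\xi:\|\xi\|_1\le\sqrt d,\ m+rS^{1/2}\xi\in H\}.$$
Each vertex of $P$ is a vertex of the cross-polytope or the point where one of its edges crosses a fixed hyperplane. So $P$ has at most $2d+2d(d-1)=2d^2$ vertices.

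For each vertex $\xi$, set $w=m+rS^{1/2}\xi$ and $v=w/\max\{1,\|w\|_p\}\in\Theta$. By (7), $G(w)\le1+2dr^p$, and so
$$\|v-w\|\le(\|w\|_p-1)_+\le2dr^p.$$
Every $\theta\in\mathcal C(m,S,r)$ is a convex combination of the points $w$. Using the same weights on the points $v$ gives bias at most $2dr^p$. Moreover, $\psi_S(v-m)\le dr^2/4+2dr^p$. The total cost is at most $5dr^p$ for $r\le1$, and (2) covers $r>1$.

**Lower bound on the modulus.** Put $n=d-1$, $\tau=r/\sqrt n$ and $\delta=n\tau^p\le1$. Write points as $(z,h)\in\mathbb R^n\times\mathbb R$. Take $m=(0,1-\delta)$ and $S=\mathrm{diag}(I_n,0)$. For $\sigma\in\{\pm1\}^n$, define
$$\theta^\sigma=(\tau\sigma,1-\delta)\in\mathcal C(m,S,r),\qquad u^\sigma=(-\zeta\sigma,0),\qquad \zeta=\tau^{p-1}/\sqrt n.$$
Then $\|u^\sigma\|\le1$.

Fix $v=(z,h)\in\Theta$ and write $\psi=\psi_S(v-m)$. Since $\psi\ge|h-1+\delta|$,
$$\|z\|_p^p\le1-|h|^p\le2(1-h)\le2(\delta+\psi).$$
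With $A=8^{1/(p-1)}$, it follows that
$$\sum_{i:|z_i|>A\tau}|z_i|\le(A\tau)^{1-p}\|z\|_p^p\le\frac{n\tau}4+\frac{\tau^{1-p}\psi}4.$$
By Hoeffding's inequality, the remaining coordinates contribute less than $n\tau/2$ to $\sigma\cdot z$, except for a fraction at most $e^{-n/(8A^2)}$ of the sign vectors. Outside this exceptional set,
$$u^\sigma\cdot(v-\theta^\sigma)+\psi=\zeta(n\tau-\sigma\cdot z)+\psi\ge\frac{\zeta n\tau}4\ge\frac{r^p}{4\sqrt d}.$$
If $|V|<e^{n/(8A^2)}$, a single $\sigma$ works for every $v\in V$. Formula (3) gives the claim with $a_p=1/(8A^2)$.

**Regret bounds.** The upper bound also gives $\bar\omega_{2d^2}(r)\le5dr^p$. Part (a) follows from Theorems 1 and 3 with $r=T^{-1/(2+p)}$. For (b), use the same $r$ and $\varepsilon=r^p/(5\sqrt d)$ in Theorem 2. For large $C_p$, the condition $T\ge d^{C_p}$ ensures $r\le d^{-1/2}$ and $\varepsilon\ge r^2$. For small $c_p$ and large $d$, the required $N$ is below $e^{a_p(d-1)}$. ∎

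### D.2 Proof of Theorem 5

**Upper bound.** If $r>1/(4d)$, use (2). Otherwise write $\theta=m+rS^{1/2}\xi$. The $k$ sign constraints depend only on the projection of $\xi$ onto a subspace $L$ of dimension at most $k$.

In $L$, take a regular simplex of inradius one and intersect it with the constraints. The result is defined by at most $2k+1$ inequalities, so it has at most $2^{2k+1}$ vertices. In $L^\perp$, take a cross-polytope of radius $\sqrt d$.

The product of these polytopes contains every feasible $\xi\in B$. It has at most $4^{k+1}d$ vertices, each of squared norm at most $2d^2$. Their images lie in $\Theta$, because $\|m\|+\sqrt2dr\le1$. They form a codebook with zero bias and cost at most $d^2r^2/2$.

**Lower bound.** Form $n=\lfloor k/2\rfloor$ disjoint pairs $(i,i')$ of constrained coordinates, and put $\tau=r\sqrt{2/n}$. Let $m$ equal $\tau/2$ on these coordinates and zero elsewhere. Let $S$ be the projection onto the span of the vectors $e_i-e_{i'}$. Define
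$$\theta^\sigma=m+\frac\tau2\sum_i\sigma_i(e_i-e_{i'})\in\mathcal C(m,S,r),\qquad u^\sigma=-\frac1{\sqrt{2n}}\sum_i\sigma_i(e_i-e_{i'}).$$

For $v\in\Theta$, let $w_i$ be $v_i-v_{i'}$ clipped to $[-\tau,\tau]$. Since $v_i,v_{i'}\ge0$, clipping changes this difference by at most $|v_i+v_{i'}-\tau|$. Testing the definition of $\psi_S$ with unit vectors in the kernel of $S$ gives
$$\psi_S(v-m)\ge\frac1{\sqrt{2n}}\sum_i|v_i+v_{i'}-\tau|.$$
Hence
$$u^\sigma\cdot(v-\theta^\sigma)+\psi_S(v-m)\ge\frac{n\tau-\sigma\cdot w}{\sqrt{2n}}.$$
By Hoeffding's inequality, the right side is at least $r/2$ except for a fraction at most $e^{-n/8}$ of the sign vectors. A union bound and (3) finish the proof. ∎

### D.3 Proof of Theorem 6

**Upper bound.** Rescale the actions so that $\alpha K$ lies in the unit ball. Take $\Theta=W_p\cap B$, and let $F$ be its subset with first coordinate in $[1/8,1/4]$. Put $D=d+1$. By Theorem 3, it suffices to show that $\omega_{2D^2}(r)\le CD^2r^p$. For $r>c/D$ this follows from (2), so assume $r\le c/D$.

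Write $m=(s,z)$. By (7) and its one-dimensional version, $\mathcal C(m,S,r)$ lies in
$$H=\{m+(a,b):G(z)+\nabla G(z)\cdot b\le s^p+ps^{p-1}a+2r^p\}.$$
Form the polytope of Appendix D.1 with this halfspace. The image $m+(a,b)$ of each vertex satisfies $s+a\ge1/16$ and
$$G(z+b)\le(s+a)^p+4Dr^p.$$
For small $c$, increasing its first coordinate by $64Dr^p$ therefore gives a point of $\Theta$. The cost bound follows as in Appendix D.1.

**Lower bound.** Take the instances of Appendix B.2 for the $\ell_p$ ball, and add 5 to every action. All actions then take values in $[1,9]$ on $B$. Identify an affine function $x$ with the vector $(x(0),\nabla x)$, and a nonzero query $(s,z)\in W_p$ with $z/s$. The shifted actions $x_0,x_{e_1},\dots,x_{e_d}$ form a basis with $\beta=O(\sqrt d)$.

Add $y/\alpha$ to the action set and leave the oracle unchanged. The oracle is now $\alpha$-approximate and never returns this extra action when $\alpha>1$. The $\alpha$-regret is at least the regret against $y$.

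Let $f_t=\xi_t(1,\theta)$, where the $\log\xi_t$ are independent normal variables with mean $\log(\sqrt2/8)$ and variance $\varsigma^2=c/\log(2T)$. Action values are at least one, so a single observation has divergence at most $\{x(\theta)-x(m)\}^2/(2\varsigma^2)$.

Repeat the change of measure in Appendix B.2 with stopping threshold $\varsigma^2/(24r^2)$. The hidden action again goes undiscovered up to the stopping time with probability at least $5/8$. For small $c$, conditioning every $\xi_t$ to lie in $[1/8,1/4]$ changes this probability by at most $1/8$.

After conditioning, $\xi_t$ is still independent of $x_t$ and is at least $1/8$. The expected $\alpha$-regret is therefore at least $c\min\{\varsigma^2r^{-2},T\varepsilon\}$, and some fixed loss sequence attains this bound. The choices of $r$ and $\varepsilon$ in Appendix D.1 give the result. ∎
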